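\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Sc}{\mathbb S^1}
\newcommand{\one}{\mathds 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Censored circular data with unrecorded windows]{Sharp adaptive density estimation for censored circular data with unrecorded windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A circular variable is observed exactly when it falls in a random window. The known adaptive estimators of its density need the window of every individual, an observation probability bounded away from zero, and a bounded density. We give an estimator that uses the windows of the censored individuals only, and we replace the other two conditions by integrability conditions. The estimator satisfies an oracle inequality with leading constant arbitrarily close to one. On Sobolev classes of every positive order, it attains adaptively the exact minimax constant of the experiment in which all windows are recorded and their law is known. The main step is a finite-sample bound for maximum likelihood weights. This bound holds for every distribution and every censoring law, and its order is optimal.
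\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Directions and times of day are modelled by a random variable $X$ on the circle $\Sc$, see Mardia \& Jupp (2000). Jammalamadaka \& Mangalam (2009) proposed a censoring model for such data, the circular version of the middle censoring of Jammalamadaka \& Mangalam (2003). The value of $X$ is seen if it belongs to an independent random window $[L,U]$. Otherwise one learns only that it lies in the complementary arc. We are interested in the density $f$ of $X$, and we measure errors by the mean integrated squared error (MISE).

Let $\sigma(x)=\Pb(x\in[L,U])$. Conanec (2025) estimated $f\sigma$ by penalized projection and divided by an estimator of $\sigma$. This gives an oracle inequality, and a rate governed by the smoothness of $f\sigma$. The best result we know of is due to Conanec, Lacour \& Pham Ngoc (2025, Theorem 4.5). Their least squares estimator has MISE at most
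\begin{equation}\label{eq:clp}
C(\sigma_0)\inf_m\Big(\|f-f_m\|_2^2+\frac{D_m}{n}\Big)+\frac{C(\sigma_0,\|f\|_\infty)}{n},
\end{equation}
where $f_m$ is the projection of $f$ on the trigonometric space of dimension $D_m$ and $\sigma_0=\inf\sigma$. They also prove that the resulting rate $n^{-2\beta/(2\beta+1)}$ is minimax for Sobolev smoothness $\beta\ge1/2$.

Both oracle inequalities require $\sigma_0>0$ and $\|f\|_\infty<\infty$. Above all, both procedures are built on the empirical mean $n^{-1}\sum_i\one_{\{x\in[L_i,U_i]\}}$, so the window must be recorded even when $X_i$ is seen exactly. In middle censoring, as in right censoring and double censoring, the censoring variables of an uncensored individual are usually not available. Neither procedure can then be computed. Averaging over the available windows does not work, because a censoring arc $A$ is seen with probability $\int_A f$, which depends on the unknown density.

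We show that the missing windows are not needed. We attach a maximum likelihood weight $\hat w_j$ to each uncensored observation and prove three results.
\begin{enumerate}
\item The weights are close to the ideal weights $1/\sigma(X_j)$. Their relative entropy error, \emph{summed over the whole sample}, is of order at most $1+\log(n\wedge\sigma_0^{-1})$. No assumption is made on $f$ or on the censoring law, and the order $\log n$ cannot be improved (Theorem~\ref{th:w}, Proposition~\ref{pr:w}).
\item A series estimator built on these weights satisfies \eqref{eq:clp} with leading constant arbitrarily close to $1$ and variance term $\frac{D_m}{2\pi n}\int f/\sigma$, for every $f\in\mathbb L^2$. At the price of a logarithmic factor in the remainder, $\sigma_0>0$ can be replaced by $\E[\sigma(X)^{-p}]<\infty$ for some $p>1$ (Theorem~\ref{th:or}, Corollary~\ref{co:or}).
\item We compute the exact minimax constant on Sobolev classes for all $\beta>0$. Our estimator attains it adaptively, and the constant would be no smaller if all windows were recorded and their law were known (Theorem~\ref{th:ex}).
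\end{enumerate}

Self-consistent and maximum likelihood estimators of the distribution function have been studied asymptotically, under regularity conditions, by Gu \& Zhang (1993) for double censoring and by Jammalamadaka \& Iyer (2004) and Shen (2011) for middle censoring. Their interpretation through inverse probability weights is known, see Shen (2010). We are not aware of a finite-sample bound for these weights that is free of assumptions. Our proof borrows the localized priors and the smoothing argument of PAC-Bayesian analysis (Catoni (2007), Audibert \& Catoni (2011)), and the contraction of a prior towards a point from Blum \& Kalai (1999). Exact constants go back to Pinsker (1980). Efromovich (2001, 2004) obtained them for right censoring and for biased sampling with a known weight bounded away from zero, and $\int f/\sigma$ is the analogue of his coefficient of difficulty. The lower bound in our third result follows the usual Bayesian method. What is new there is that the bound is reached without the windows.

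Section~\ref{s:model} presents the observations and the estimators. The results are stated in Section~\ref{s:res} and proved in Section~\ref{s:proofs}. We do not include a numerical study.

\section{Model and estimators}\label{s:model}

\subsection{Circular context}

We identify $\Sc$ with $[0,2\pi[$, and $[x,y]$ is the arc that runs anticlockwise from $x$ to $y$. The trigonometric basis is indexed by $\mathbb Z$: $\varphi_0=(2\pi)^{-1/2}$ and, for $j\ge1$, $\varphi_j=\pi^{-1/2}\cos(j\,\cdot)$, $\varphi_{-j}=\pi^{-1/2}\sin(j\,\cdot)$. For $m\ge1$, the space $S_m$ spanned by the $\varphi_j$, $|j|\le m$, has dimension $D_m=2m+1$, and $\|t\|_\infty^2\le m\|t\|_2^2$ for $t\in S_m$. For $\beta,Q>0$ we put
\[
|g|_\beta^2=\sum_j|j|^{2\beta}\langle g,\varphi_j\rangle^2,\qquad
\cF(\beta,Q)=\{f\text{ density on }\Sc:\ |f|_\beta^2\le Q\}.
\]
The class $W(\beta,L)$ of Conanec (2025) corresponds to $Q=L^2(2\pi)^{-2\beta}$.

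\subsection{The censoring model}

Let $(X_i,L_i,U_i)_{i\le n}$ be independent copies of $(X,L,U)$, where $X$ is independent of $(L,U)$ and $L\ne U$ almost surely. We write $F$ for the law of $X$, $A=\Sc\setminus[L,U]$ for the censoring arc and $G$ for the law of $A$. Thus $\sigma(x)=\Pb(x\notin A)$, and $\sigma_0=\inf\sigma$ may be zero. Let $\cU=\{i:X_i\notin A_i\}$ be the set of uncensored indices. \emph{The observations are}
\begin{equation}\label{eq:data}
X_j\ \text{ for }j\in\cU,\qquad A_i\ \text{ for }i\notin\cU .
\end{equation}
For $j\in\cU$ we abbreviate $\sigma_j=\sigma(X_j)$. This number is unknown and almost surely positive.

\subsection{The estimators}\label{s:est}

A \emph{weight vector} is a family $w=(w_0,(w_j)_{j\in\cU})$ with $w_0\ge0$ and $w_j>0$. It defines a function of the arc,
\[
w(A)=w_0+\sum_{j\in\cU}w_j\one_{\{X_j\in A\}}.
\]
The weight $w_0$ sits at a fictitious point that belongs to every arc. It stands for the mass of the regions that are too rarely visible to appear in the sample. We define $\hat w$ as the maximizer of
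\begin{equation}\label{eq:lik}
\ell(w)=\sum_{j\in\cU}\log w_j+\sum_{i\notin\cU}\log w(A_i)-w_0-\sum_{j\in\cU}w_j .
\end{equation}
This is a concave program without tuning parameter. The superlevel sets of $\ell$ are compact, $\ell$ is strictly concave in $(w_j)_{j\in\cU}$, and optimizing over a common scale factor gives $\hat w_0+\sum_j\hat w_j=n$. Hence $\hat w$ exists and is unique. It satisfies
\begin{equation}\label{eq:sc}
\hat w_j=1+\sum_{i\notin\cU}\frac{\hat w_j\one_{\{X_j\in A_i\}}}{\hat w(A_i)},\qquad j\in\cU ,
\end{equation}
which is the usual self-consistency equation when $\hat w_0=0$.

To estimate $f$, fix $\eps$ with $1/\log n\le\eps\le1/4$ and split the sample into two parts of sizes $n_1=n-n_2$ and $n_2=\lceil\eps n\rceil$. On a part of size $n'$, compute $\hat w$ from this part alone and set
\begin{equation}\label{eq:Fhat}
\hat F=\frac1{n'}\sum_{j\in\cU}(\hat w_j\wedge\tau)\,\delta_{X_j},\qquad \tau=\sqrt{n'}\,e^{-\sqrt{\log n}} .
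\end{equation}
We obtain two independent measures $\hat F_1$ and $\hat F_2$. A \emph{filter} is a triple $a=(m,J,b)$ with integers $1\le J\le m\le n$ and $b\in\{1/m,2/m,\dots,m\}$. We write $m_a=m$ and define
\[
a_j=\begin{cases}1,&|j|\le J,\\ \big(1-(|j|/m)^b\big)_+,&|j|>J,\end{cases}
\qquad
\hat f_a=\sum_j a_j\Big(\int\varphi_j\dd\hat F_1\Big)\varphi_j\in S_m .
\]
The choice $J=m$ gives the projection estimator on $S_m$.

\section{Theoretical results}\label{s:res}

\subsection{Upper bound for the weights}

Let $\kappa(t)=t-1-\log t$, which is nonnegative and equivalent to $(t-1)^2/2$ near $1$. We set
\[
\cD(w)=\sum_{j\in\cU}\kappa(\sigma_jw_j),\qquad \cL_n=1+\log(n\wedge\sigma_0^{-1}).
\]
Note that the sum is not divided by $n$.

\begin{theorem}\label{th:w}
There is a numerical constant $C$ such that, for all $F$, all $G$, all $n\ge1$ and all $k\ge1$,
\[
\big(\E\,\cD(\hat w)^k\big)^{1/k}\le Ck^9\cL_n .
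\]
\end{theorem}

The proof occupies Sections~\ref{s:comp} to~\ref{s:pw}. It uses no property of the circle, so the theorem holds for an arbitrary jointly measurable random set $A$ in an arbitrary measurable space. The next statement, proved in Section~\ref{s:pl}, shows that the logarithm is due to the missing windows.

\begin{proposition}\label{pr:w}
There is $c>0$ such that, for $n$ large enough, every weight vector $\tilde w$ computed from \eqref{eq:data} satisfies $\sup_{F,G}\E\,\cD(\tilde w)\ge c\log n$. If all windows are recorded, the weights $\tilde w_j=n/\#\{i:X_j\notin A_i\}$ satisfy $\sup_{F,G}\E\,\cD(\tilde w)\le1$.
\end{proposition}

\subsection{Adaptive estimation procedure}

We select the filter by a penalized contrast computed on the second part of the sample:
\[
\hat a\in\operatorname*{argmin}_a\Big\{\|\hat f_a\|_2^2-2\int\hat f_a\dd\hat F_2+\frac{\eps m_a}{n}\Big\},\qquad \hat f^*=\hat f_{\hat a}.
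\]
The only input besides the data is $\eps$. Taking the positive part of $\hat f^*$ can only reduce its error. We work under the following condition, with the convention $0/0=0$.

\medskip
\noindent\textit{Assumption} (B): There are $p>1$ and $B<\infty$ such that $\|f\|_2\le B$ and $\int f/\sigma^{p}\le B$.
\medskip

If $\sigma_0>0$, which is Assumption (A) of Conanec (2025), then (B) holds for every density in $\mathbb L^2(\Sc)$. But (B) also allows points that are never visible. For instance, let $A=\,]-\Theta,\Theta[$ with $\Pb(\Theta\le x)=(x/\pi)^s$ on $[0,\pi]$. Then $\sigma(x)=(|x|/\pi)^s$ on $[-\pi,\pi]$, and (B) holds for every bounded density if $0<s<1$. Put
\[
d(f)=\frac1{2\pi}\int_{\Sc}\frac f\sigma,\qquad
\rho_n(a,f)=\sum_j(1-a_j)^2\langle f,\varphi_j\rangle^2+\frac{d(f)}n\sum_ja_j^2 .
\]

\begin{theorem}\label{th:or}
Under Assumption (B), for $1/\log n\le\eps\le1/4$,
\[
\E\|\hat f^*-f\|_2^2\le\min_a\Big\{(1+C_0\eps)\rho_n(a,f)+C_0\frac{\eps m_a}n\Big\}+\frac Cn\Big(\frac{\cL_n}\eps\Big)^{c},
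\]
where $C_0$ is numerical, $c$ depends only on $p$, and $C$ depends only on $p$ and $B$.
\end{theorem}

We prove this in Section~\ref{s:po}. Keeping only the projection filters and using $d(f)\ge1/(2\pi)$ gives a bound that can be compared directly with \eqref{eq:clp}.

\begin{corollary}\label{co:or}
Under the same conditions, with another numerical constant $C_0$,
\[
\E\|\hat f^*-f\|_2^2\le(1+C_0\eps)\min_{m\le n}\Big\{\|f-f_m\|_2^2+\frac{D_m}{2\pi n}\int_{\Sc}\frac f\sigma\Big\}+\frac Cn\Big(\frac{\cL_n}\eps\Big)^{c}.
\]
If $\sigma_0>0$, this holds for every density $f\in\mathbb L^2(\Sc)$, with remainder $C(\eps,\sigma_0,\|f\|_2)/n$.
\end{corollary}

\subsection{Exact minimax risk}

Let $\mathcal R_n(\beta,Q,G)=\inf_{\tilde f}\sup_{f\in\cF(\beta,Q)}\E\|\tilde f-f\|_2^2$, where $\tilde f$ may use the observations \eqref{eq:data}, \emph{all} $n$ windows, and the knowledge of $G$, $\beta$ and $Q$. Define
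\begin{equation}\label{eq:P}
\mathcal P(\beta,Q,\sigma)=\max_{f\in\cF(\beta,Q)}\Big((2\beta+1)(Q-|f|_\beta^2)\Big)^{\frac1{2\beta+1}}\Big(\frac{2\beta\,d(f)}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}} .
\end{equation}

\begin{theorem}\label{th:ex}
Let $\beta,Q>0$ and suppose that $\sup_{f\in\cF(\beta,Q)}\int f/\sigma^{p}<\infty$ for some $p>1$. Take $\eps=1/\log n$. Then
\[
\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\sup_{f\in\cF(\beta,Q)}\E\|\hat f^*-f\|_2^2
=\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\,\mathcal R_n(\beta,Q,G)=\mathcal P(\beta,Q,\sigma).
\]
\end{theorem}

Section~\ref{s:pe} contains the proof. The hypothesis holds for all $\beta>0$ if $1/\sigma\in\mathbb L^{2p}$, in particular if $\sigma_0>0$. For $\beta>1/2$ it reduces to $1/\sigma\in\mathbb L^p$. When $\sigma$ is constant, the maximum in \eqref{eq:P} is reached at the uniform density and we recover Pinsker's bound for a sample of size $n\sigma$. In general, \eqref{eq:P} allows the least favourable density to spend part of the radius $Q$ on moving mass to where $\sigma$ is small.

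\section{Proofs}\label{s:proofs}

In Sections~\ref{s:comp} to~\ref{s:pl}, $C$ is a numerical constant that may change from line to line. We write $\|Z\|_{(k)}=(\E|Z|^k)^{1/k}$. We use the elementary bounds
\begin{equation}\label{eq:kappa}
(\sqrt t-1)^2\le\kappa(t)\le\frac{(t-1)^2}t,\qquad |t-1|\wedge(t-1)^2\le4\kappa(t).
\end{equation}
If $\E e^Z\le C$, then $\|Z_+\|_{(k)}\le Ck$. If $V$ is a sum of independent $[0,1]$-valued variables, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\|V-\E V\|_{(k)}\le Ck\sqrt{1+\E V}.
\end{equation}

\subsection{A comparison vector}\label{s:comp}

Let $K$ be the smallest positive integer with $2^{-K}<\sigma_0\vee n^{-1}$, so that $K\le2\cL_n$. Divide the circle into the strata
\[
\Sigma_l=\{2^{-l}<\sigma\le2^{1-l}\},\quad 1\le l\le K,\qquad \Sigma_*=\{\sigma\le2^{-K}\},
\]
and ignore those of $F$-measure zero. Let $\cU_l$ and $\cU_*$ index the uncensored observations in each stratum, and let $N_*=|\cU_*|$. Either $\Sigma_*$ is empty, or $\sigma<1/n$ on $\Sigma_*$ and $\log n\le K$. In both cases $\E N_*\le1$. For $j\in\cU_l$ put $\alpha_j=2^{-l}/\sigma_j\in[1/2,1]$, and set
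\[
T_l=\sum_{j\in\cU_l}\alpha_j,\qquad \mu_l=\E T_l=2^{-l}nF(\Sigma_l),\qquad
\nu_l(A)=\frac1{T_l}\sum_{j\in\cU_l}\alpha_j\one_{\{X_j\in A\}} .
\]
We compare $\hat w$ with the weight vector $w^\circ$ defined by
\[
w_j^\circ=\frac{nF(\Sigma_l)\alpha_j}{1+T_l}\ \ (j\in\cU_l),\qquad w^\circ_j=1\ \ (j\in\cU_*),\qquad
w_0^\circ=nF(\Sigma_*)+\sum_l\frac{nF(\Sigma_l)}{1+T_l}.
\]
Finally let $s(A)^2=\sum_l\sum_{j\in\cU_l}\sigma_j^{-2}\big(\one_{\{X_j\in A\}}-\nu_l(A)\big)^2$ and
\[
\chi=\int\frac{(w^\circ(A)-nF(A))^2}{w^\circ(A)}\dd G(A),\qquad
\Gamma=\int_{F(A)>0}\frac{s(A)^2}{nF(A)}\wedge s(A)\dd G(A).
\]

\begin{lemma}\label{le:comp}
For all $k\ge1$, $\ \|\cD(w^\circ)\|_{(k)}+\|\chi\|_{(k)}+\|\Gamma\|_{(k)}\le Ck^7K$.
\end{lemma}

\begin{proof}
\emph{The term $\cD(w^\circ)$.} Fix $l$ and drop it from $T_l$ and $\mu_l$. The stratum contributes at most $2T\kappa(\mu/(1+T))$. If $\mu\ge1$, this is at most $2(1+T-\mu)^2/\mu$. If $\mu<1$, it is at most $2T^2+2T\log(1/\mu)$, and we have $\E T^k\le\mu\,\E(1+T)^{k-1}\le\mu(Ck)^k$ and $\mu\log^k(1/\mu)\le k^k$. In both cases its norm is at most $Ck^2$. The stratum $\Sigma_*$ contributes at most $KN_*+Z$ with $Z=\sum_{j\in\cU_*}\log(1/(n\sigma_j))$, and $\E e^Z\le(1+1/n)^n\le e$. This proves the first bound.

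\emph{A dominating variable.} Fix $l$ and a deterministic arc $A$. Write $T=T'+T''$, where $T'$ collects the observations outside $A$ and $T''$ those inside. Put
\[
q=\frac{F(\Sigma_l\setminus A)}{F(\Sigma_l)},\qquad \hat q=\frac{T'}{1+T},\qquad
Y=1+\frac{|T'-\E T'|}{\sqrt{1+\E T'}}+\frac{|T''-\E T''|}{\sqrt{1+\E T''}} .
\]
Then $\E T'=\mu q$ and $\E T''=\mu(1-q)$. Each $V\in\{T,T',T''\}$ satisfies $|V-\E V|\le(Y-1)\sqrt{1+\E V}$, whence
\begin{equation}\label{eq:ratio}
1+V\le Y(1+\E V),\qquad 1+\E V\le3Y^2(1+V).
\end{equation}
Since $\sigma\le2^{1-l}$ on $\Sigma_l$, both $\int q\dd G$ and $\int\hat q\dd G$ are at most $2^{1-l}$, for every sample. Define
\[
\Xi_l=\int2^l(q+\hat q)\,Y^7\dd G .
\]
Jensen's inequality gives $\Xi_l^k\le4^{k-1}\int2^l(q+\hat q)Y^{7k}\dd G$. Replacing one individual by an independent copy changes $Y$ by at most $2$. Applying this to each term of $T'$, we get
\[
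\E[\hat qY^{7k}]\le\frac{3\,\E[T'Y^{7k+2}]}{1+\mu}\le3q\,\E(Y+2)^{7k+2}.
\]
With \eqref{eq:bern}, this yields $\|\Xi_l\|_{(k)}\le Ck^7$.

\emph{The term $\chi$.} The stratum $\Sigma_l$ contributes $2^l\mu(1-\hat q)$ to $w^\circ(A)$ and $2^l\mu(1-q)$ to $nF(A)$. The function $(x,y)\mapsto(x-y)^2/x$ is subadditive, and $n\int F(\Sigma_*\setminus A)\dd G=\E N_*\le1$. Therefore
\[
\chi\le1+N_*+\sum_l\int2^l\mu\,\frac{(\hat q-q)^2}{1-\hat q}\dd G .
\]
Now $(1+T)(\hat q-q)=(1-q)(T'-\E T')-q(1+T''-\E T'')$. Treating the cases $\mu q\ge1$ and $\mu q<1$ separately, we find
\[
(T'-\E T')^2\le2Y^2(T'+\mu q)\le2Y^3(1+\mu)(\hat q+q).
\]
As $(1-q)(1+\mu)\le1+\E T''$, it follows that $(1+T)^2(\hat q-q)^2\le6Y^3(1+\E T'')(q+\hat q)$. Since $1-\hat q=(1+T'')/(1+T)$, \eqref{eq:ratio} gives $\mu(\hat q-q)^2/(1-\hat q)\le54Y^7(q+\hat q)$. Hence $\chi\le1+N_*+54\sum_l\Xi_l$.

\emph{The term $\Gamma$.} From $\sigma_j^{-2}\le4^l\alpha_j$ we get $s^2\le\sum_ls_l^2$ with $s_l^2=4^lT'T''/T$. The integrand of $\Gamma$ is increasing and subadditive in $s^2$, so we may treat one stratum at a time. Each of $T,T',T''$ is either zero or at least $1/2$. Thus $T'/T\le3\hat q$, and $T'T''/T$ is either zero or at least $1/4$. If $\E T''\ge1$, then $nF(A)\ge2^l\,\E T''$ gives $s_l^2/(nF(A))\le6\cdot2^l\hat qY$. If $\E T''<1$, then $s_l\le2^{l+1}T'T''/T\le12\cdot2^l\hat qY$. Hence $\Gamma\le12\sum_l\Xi_l$.
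\end{proof}

\subsection{A uniform bound for the likelihood ratio}\label{s:lr}

Let $M=n-|\cU|$ and $\eta=\Pb(X\in A)$, and assume $\eta>0$. Let $\mathcal E$ be generated by $\cU$ and $(X_j)_{j\in\cU}$. Given $\mathcal E$, the $M$ observed arcs are independent with law $F(A)\dd G(A)/\eta$. Put $\lambda(A)=MF(A)/\eta$, and for a positive function $h$ of the arc with $\int h\lambda\dd G<\infty$ let
\[
\Lambda[h]=\sum_{i\notin\cU}\log h(A_i)-\int(h-1)\lambda\dd G .
\]
If $h$ is $\mathcal E$-measurable, the inequality $x^M\le e^{M(x-1)}$ gives
\begin{equation}\label{eq:mgf}
\E\big[e^{\Lambda[h]}\mid\mathcal E\big]\le1 .
\end{equation}
The argument rests on the identity $w_0+\sum_jw_j=\sum_j\sigma_jw_j+\int w\dd G$. It shows that, up to a term that does not depend on $w$,
\begin{equation}\label{eq:key}
\ell(w)=R(w)-\cD(w),\qquad R(w)=\sum_{i\notin\cU}\log\frac{w(A_i)}{\lambda(A_i)}-\int(w-\lambda)\dd G .
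\end{equation}
So $\ell$ is a log-likelihood ratio for the arcs, penalized by the very error that we want to bound. Set $\chi'=\int(w^\circ-\lambda)^2/w^\circ\dd G$.

\begin{lemma}\label{le:lr}
There is a variable $Z\ge0$, with $\|Z\|_{(k)}\le Ck$ for all $k\ge1$, such that on $\{M\ge1\}$ every weight vector $w$ satisfies
\[
R(w)\le\tfrac12\cD(w)+C\Big(Z+K+N_*+\chi'+\big(1+\tfrac{n\eta}M\big)\Gamma\Big).
\]
\end{lemma}

\begin{proof}
We work given $\mathcal E$, with $M\ge1$. Let $\gamma\in\,]0,1]$ be a numerical constant, fixed in Step 5.

\emph{Step 1: a smooth link.} Let $y(t)^2=(1+t)/2$ for $t\ge0$ and $y(t)^2=(1+e^{2t})/4$ for $t<0$, with $y>0$. Then $y\ge1/2$, and $y$ and $y'$ are Lipschitz. For a bounded function $g$ of the arc, put $y_g=y(g/\lambda)$ on $\{\lambda>0\}$ and $H(g)=\int(y_g-1)^2\lambda\dd G$. On nonnegative functions, $H$ is convex and $g\mapsto\Lambda[y_g^2]$ is concave. Moreover
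\begin{equation}\label{eq:link}
R(w)\le2\Lambda[y_w^2],\qquad \Lambda[y_g^2]=2\Lambda[y_g]-H(g),\qquad -\Lambda[y_g^2]\le\Lambda[y_g^{-2}]+9H(g).
\end{equation}
The first relation follows from $t\le(1+t)^2/4$, the second is an identity, and the third follows from $(y-1/y)^2\le9(y-1)^2$. For $t\ge0$, $(y(t)-1)^2$ lies between two constant multiples of $|t-1|\wedge(t-1)^2$. So there is a numerical $C_1$ such that
\begin{equation}\label{eq:quasi}
H(w)\le C_1\Big(H\big(\tfrac{w+g}2\big)+H(g)\Big)\qquad\text{for all }g\ge0 .
\end{equation}
Also $H(w^\circ)\le\int(\sqrt{w^\circ}-\sqrt\lambda)^2\dd G\le\chi'$.

\emph{Step 2: splitting $w$.} Define $\bar w$ by $\bar w_j=\alpha_jT_l^{-1}\sum_{i\in\cU_l}w_i$ for $j\in\cU_l$, and keep the other coordinates of $w$. For a vector $z$ indexed by $\cU\setminus\cU_*$ let
\[
(\Pi z)(A)=\sum_l\sum_{j\in\cU_l}\frac{z_j}{\sigma_j}\big(\one_{\{X_j\in A\}}-\nu_l(A)\big).
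\]
With $u_j=\sigma_jw_j-1$, we have $w(A)=\bar w(A)+(\Pi u)(A)$. We claim that
\begin{equation}\label{eq:Hbar}
H(\bar w)\le2H(w)+\int\big(\sqrt{w(A)}-\sqrt{\bar w(A)}\big)^2\dd G\le2H(w)+40\,\cD(w).
\end{equation}
The first bound is the triangle inequality. For the second, let $x_l$ and $\bar x_l$ be the masses that $w$ and $\bar w$ give to the observations in $\Sigma_l\setminus A$. Let $v_l$ be their common mass on $\Sigma_l$, and $e_l=\sum_{j\in\cU_l}(\sqrt{w_j}-\sqrt{\bar w_j})^2$. By subadditivity the integrand is at most $\sum_l(\sqrt{v_l-x_l}-\sqrt{v_l-\bar x_l})^2$, and the $l$-th term is at most $e_l$. If $x_l\vee\bar x_l\le v_l/2$, this term is also at most
\[
(\sqrt{x_l}-\sqrt{\bar x_l})^2\le\sum_{j\in\cU_l}(\sqrt{w_j}-\sqrt{\bar w_j})^2\one_{\{X_j\notin A\}},
\]
whose integral is at most $2^{1-l}e_l$. By Markov's inequality the remaining arcs have $G$-probability at most $2^{3-l}$. So the stratum contributes at most $10\cdot2^{-l}e_l$. On $\cU_l$, the vector $(\sqrt{\bar w_j})$ is the positive multiple of $(\sigma_j^{-1/2})$ that has the same Euclidean norm as $(\sqrt{w_j})$. Hence
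\[
e_l\le4\sum_{j\in\cU_l}\big(\sqrt{w_j}-\sigma_j^{-1/2}\big)^2\le4\cdot2^l\sum_{j\in\cU_l}\kappa(\sigma_jw_j),
\]
and \eqref{eq:Hbar} follows.

\emph{Step 3: adding noise.} Let $\zeta$ have independent coordinates with density $\frac\gamma2e^{-\gamma|x|}$. Then $(\Pi\zeta)(A)$ is symmetric with variance $2s(A)^2/\gamma^2$. By the properties of $y$, for all real $t$ and $x$,
\[
y(t+x)+y(t-x)-2y(t)\le C(x^2\wedge|x|),\qquad
\log\frac{y(t)^2}{y(t+x)y(t-x)}\le C\log(1+x^2).
\]
Both bounds are concave in $x^2$. Put $\omega=(s/\lambda)^2\wedge(s/\lambda)$ and $Z_1=\Lambda[1+\omega]$. By symmetry and Jensen's inequality, every bounded $g$ satisfies
\begin{equation}\label{eq:noise}
\begin{split}
\Lambda[y_g]-\E_\zeta\Lambda[y_{g+\Pi\zeta}]&\le\frac C{\gamma^{2}}\Big(\sum_{i\notin\cU}\log(1+\omega(A_i))+\int\omega\lambda\dd G\Big)\\
&\le\frac C{\gamma^{2}}\Big(Z_1+2\big(1+\tfrac{n\eta}M\big)\Gamma\Big).
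\end{split}
\end{equation}

\emph{Step 4: change of measure.} Let $G_+$ be the restriction of $G$ to $\{\lambda>0\}$. Let $\mathcal C\subset\mathbb L^1(G_+)$ be the convex cone generated by the constant $1$, the functions $\nu_l$, and the functions $\one_{\{X_j\in A\}}$, $j\in\cU_*$. It has dimension $r\le1+K+N_*$ and contains $w^\circ$ and every $\bar w$. On $\mathcal C$ we have $H(g)\ge\frac14\int g\dd G_+-M$. We can therefore let $g$ be a random element of $\mathcal C$, independent of $\zeta$, with density proportional to $e^{-\gamma H}$ with respect to Lebesgue measure on the span of $\mathcal C$. The law of $(g,\zeta)$ is $\mathcal E$-measurable.

For $g_0\in\mathcal C$, the Kullback--Leibler divergence of the law of $(g_0+g)/2$ from that of $g$ is
\[
r\log2+\gamma\,\E_g\Big[H\big(\tfrac{g_0+g}2\big)-H(g)\Big]\le r+\frac\gamma2\big(H(g_0)-\E_gH(g)\big).
\]
It is nonnegative, so the choice $g_0=w^\circ$ gives
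\begin{equation}\label{eq:EH}
\E_gH(g)\le\chi'+2r/\gamma .
\end{equation}
The divergence of the law of $\zeta_j+u_j/2$ from that of $\zeta_j$ is $e^{-x}-1+x$ with $x=\gamma|u_j|/2$. By \eqref{eq:kappa} it is at most $4\gamma\kappa(\sigma_jw_j)$.

We now use the inequality $\int\Psi\dd P'\le\log\int e^\Psi\dd P+\mathrm{KL}(P',P)$. Take $\Psi(g,\zeta)=\Lambda[y_{g+\Pi\zeta}]$, let $P$ be the law of $(g,\zeta)$, and let $P'$ be the law of $\big((\bar w+g)/2,\ \zeta+u/2\big)$. Put $Z_2=\log\int e^\Psi\dd P$, which does not depend on $w$, and $w'=(w+g)/2$. Since $(\bar w+g)/2+\Pi(\zeta+u/2)=w'+\Pi\zeta$, we obtain with \eqref{eq:Hbar}
\begin{equation}\label{eq:dv}
\E_{g,\zeta}\Lambda[y_{w'+\Pi\zeta}]\le Z_2+r+\gamma H(w)+24\gamma\,\cD(w).
\end{equation}

\emph{Step 5: conclusion.} Put $Z_3=\E_g\Lambda[y_g^{-2}]$. By concavity, \eqref{eq:link} and \eqref{eq:quasi},
\[
\tfrac12R(w)\le\E_g\big(2\Lambda[y_{w'}^2]-\Lambda[y_g^2]\big)\le4\,\E_g\Lambda[y_{w'}]-\frac2{C_1}H(w)+11\,\E_gH(g)+Z_3 .
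\]
Insert \eqref{eq:noise} for $w'$, then \eqref{eq:dv} and \eqref{eq:EH}. The terms that depend on $w$ add up to $(4\gamma-2/C_1)H(w)+96\gamma\,\cD(w)$. This is at most $\cD(w)/4$ for $\gamma=\frac1{2C_1}\wedge\frac1{384}$. Finally $\E[e^{Z_i}\mid\mathcal E]\le1$ for $i=1,2,3$, by \eqref{eq:mgf}, Fubini's theorem and Jensen's inequality. The lemma holds with $Z=\one_{\{M\ge1\}}\sum_i(Z_i)_+$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:w}}\label{s:pw}

Suppose first that $n\eta\le1$. By \eqref{eq:sc} we have $\hat w_j\ge1$, and $\sum_j(\hat w_j-1)\le M$. Hence $\cD(\hat w)\le M+\sum_j\log(1/\sigma_j)$. Since $\E e^M\le e^{2}$ and $\E\prod_{j\in\cU}\sigma_j^{-1}\le(1+\eta)^n\le e$, the theorem holds in this case.

Suppose now that $n\eta>1$. From $\ell(\hat w)\ge\ell(w^\circ)$ and \eqref{eq:key},
\[
\cD(\hat w)\le\cD(w^\circ)-R(w^\circ)+R(\hat w),\qquad\text{where}\quad -R(w^\circ)=\Lambda[\lambda/w^\circ]+\chi'.
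\]
If $M=0$, then $R(\hat w)\le0$. Otherwise we apply Lemma~\ref{le:lr} to $\hat w$. Let $Y_0=1+|M-n\eta|/\sqrt{n\eta}$. Then $n\eta/M\le3Y_0^2$ when $M\ge1$. Moreover $\int(nF(A))^2/w^\circ(A)\dd G\le\chi+2n\eta$, so that
\[
\chi'\le2\chi+2\Big(\frac M{n\eta}-1\Big)^2(\chi+2n\eta)\le4Y_0^2(1+\chi).
\]
Altogether,
\[
\cD(\hat w)\le C\Big(\cD(w^\circ)+\Lambda[\lambda/w^\circ]_++Z+K+N_*+Y_0^2(1+\chi+\Gamma)\Big).
\]
By \eqref{eq:bern}, \eqref{eq:mgf}, Lemma~\ref{le:comp} and the Cauchy--Schwarz inequality, the right-hand side has norm at most $Ck^9K$. \qed

\subsection{Proof of Proposition~\ref{pr:w}}\label{s:pl}

Let $r=\lfloor\frac14\log_2n\rfloor$, choose $0=t_0<\dots<t_{r+1}=\pi$ and put $I_l=\,]t_l,t_{l+1}[$. Let $f$ be constant on each $I_l$, with mass $2^{-l-1}$ for $l<r$ and $2^{-r}$ for $l=r$. For $\omega\in\{0,1\}^r$, set $s_0=1$, $s_{r+1}=0$ and
\[
s_l=2^{-l}(1+\omega_l\delta_l),\qquad \delta_l=c_02^l/\sqrt n,\qquad 1\le l\le r,
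\]
with $c_0\le1/4$. Let the window be $[0,t_{l+1}]$ with probability $s_l-s_{l+1}$, for $0\le l\le r$. Then $\sigma=s_l$ on $I_l$.

Changing $\omega_l$ affects the law of one observation only on three events: a point is seen in $I_l$, the window $[0,t_l]$ is seen, or the window $[0,t_{l+1}]$ is seen. Each has probability at most $C4^{-l}$, and the likelihood changes on it by a factor $1+O(\delta_l)$. The $\chi^2$ divergence is thus at most $Cc_0^2/n$. For $c_0$ small, the two laws of the sample are within $1/4$ in total variation.

For $n$ large, at least $n4^{-l}/4$ points are seen in $I_l$, with probability at least $3/4$. If $s$ and $s'$ are the two values of $s_l$, then for every $x>0$,
\[
\kappa(sx)+\kappa(s'x)\ge\frac{(\sqrt s-\sqrt{s'})^2}{s+s'}\ge\frac{\delta_l^2}C .
\]
So the expected contributions of $I_l$ to $\cD(\tilde w)$ under the two laws add up to at least $c_0^2/C$. Averaging over $\omega$ and summing over $l$ gives the lower bound.

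If all windows are recorded, then given $j\in\cU$ and $X_j$ we have $\tilde w_j=n/(1+V)$, with $V$ binomial of parameters $(n-1,\sigma_j)$. Since $\E(1+V)^{-1}\le1/(n\sigma_j)$, Jensen's inequality bounds the conditional mean of $\kappa(\sigma_j\tilde w_j)$ by $\log(1+1/(n\sigma_j))\le1/(n\sigma_j)$. Finally $\E\sum_{j\in\cU}1/(n\sigma_j)\le1$. \qed

\subsection{Proof of Theorem~\ref{th:or}}\label{s:po}

Here $C$ depends on $p$ and $B$, and $c$ on $p$. We write $\nu(t)=\int t\dd\nu$. Consider one of the two parts of the sample, of size $n'\in[n/\log n,n]$. With $\tau$ as in \eqref{eq:Fhat}, put
\[
v_j=\sigma_j^{-1}\wedge\tau,\qquad F^\circ=\frac1{n'}\sum_{j\in\cU}v_j\delta_{X_j},\qquad \xi=F^\circ-\E F^\circ,\qquad \nu=\hat F-F-\xi .
\]
Let $\mathcal B_m$ be the unit ball of $S_m$ and $\delta=\eps^3/4$.

\begin{lemma}\label{le:ups}
For $m\le n$, let $\mathcal T_m\subset\mathcal B_m$ be a deterministic set with at most $m^4$ elements, and let
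\[
\Upsilon=\max_{m\le n}\sup_{t\in\mathcal B_m}\big(n'\nu(t)^2-\delta m\big)_++\max_{m\le n}\max_{t\in\mathcal T_m}\big(n'\xi(t)^2-\delta m\big)_+ .
\]
Then $\E\Upsilon\le C(\cL_n/\eps)^c$.
\end{lemma}

\begin{proof}
We always have $\Upsilon\le Cn^3$. So we may assume that $n$ exceeds a constant depending on $p$ and $B$, and discard events of probability $Cn^{-3}$. Let $\varrho=(p+1)/(2p)<1$. H\"older's inequality gives
\[
\int(f/\sigma)^{1/\varrho}\le\Big(\int f/\sigma^p\Big)^{\frac2{p+1}}\Big(\int f^2\Big)^{\frac{p-1}{p+1}}\le C .
\]
A second application, with $\|t\|_\infty^2\le m$, gives
\begin{equation}\label{eq:var}
\int t^2f/\sigma\le Cm^\varrho,\qquad t\in\mathcal B_m .
\end{equation}

Write $\nu=(\hat F-F^\circ)+(\E F^\circ-F)$. The second measure has total variation at most $F(\sigma<1/\tau)\le B\tau^{-p}$. Its contribution to $n'\nu(t)^2$ is at most $Cmn'\tau^{-2p}\le\delta m/3$.

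For the first measure, the ratio $(\hat w_j\wedge\tau)/v_j$ lies between $1$ and $\sigma_j\hat w_j$. By \eqref{eq:kappa}, $\sum_j(\sigma_j\hat w_j-1)^2\le16(1+\cD(\hat w))^2$. The Cauchy--Schwarz inequality then gives
\[
n'\big((\hat F-F^\circ)(t)\big)^2\le16\big(1+\cD(\hat w)\big)^2\,\frac1{n'}\sum_{j\in\cU}v_j^2t(X_j)^2 .
\]
We use the following consequence of Tropp (2012, Theorem 1.1). Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most $\Delta$, whose mean has norm at most $\mu$. Then its norm exceeds $x\ge e^2\mu$ with probability at most $De^{-x/\Delta}$. Here $\Delta=m\tau^2/n'$, and $\mu=Cm^\varrho$ by \eqref{eq:var}. So, outside an event of probability $Cn^{-3}$, for all $m\le n$ and $t\in\mathcal B_m$,
\[
\frac1{n'}\sum_{j\in\cU}v_j^2t(X_j)^2\le C\big(m^\varrho+me^{-2\sqrt{\log n}}\log n\big).
\]
Theorem~\ref{th:w} with $k=3\log n$ shows that $\cD(\hat w)\le C\log^{10}n$ outside an event of probability $n^{-3}$. The term with $e^{-2\sqrt{\log n}}$ then contributes at most $\delta m/3$, since $\delta\ge1/(4\log^3n)$. By Young's inequality,
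\[
C\big(1+\cD(\hat w)\big)^2m^\varrho-\delta m/3\le C\big((1+\cD(\hat w))/\delta\big)^c .
\]
Theorem~\ref{th:w} bounds the mean of this quantity, which settles the first term of $\Upsilon$.

For the second term, Bernstein's inequality and \eqref{eq:var} give, for each $t\in\mathcal B_m$ and with probability at least $1-2e^{-x}$,
\[
n'\xi(t)^2\le C\big(m^\varrho x+me^{-2\sqrt{\log n}}x^2\big).
\]
By a union bound, this holds for all $m$ and all $t\in\mathcal T_m$ with $x=6\log m+V$, where $V\ge0$ satisfies $\Pb(V>v)\le4e^{-v}$. We may assume $V\le3\log n$. Then $n'\xi(t)^2-\delta m\le Cm^\varrho(\log m+V)-\delta m/2\le C((1+V)/\delta)^c$, and we take expectations.
\end{proof}

Fix a filter $a$ and let $m=m_a$. On the first part of the sample, $\xi(\varphi_j)$ is centred with variance at most $n_1^{-1}\int\varphi_j^2f/\sigma$, and $\sum_ja_j^2\varphi_j^2=\frac1{2\pi}\sum_ja_j^2$. Let $\Upsilon_1$ be the variable of Lemma~\ref{le:ups} for this part, with $\mathcal T_m=\{0\}$. Then
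\begin{equation}\label{eq:fixed}
\E\|\hat f_a-f\|_2^2\le(1+\eps)\frac n{n_1}\rho_n(a,f)+\frac{2(\delta m+\E\Upsilon_1)}{\eps n_1}.
\end{equation}
Now condition on the first part and let $t=\hat f^*-\hat f_a$. By the definition of $\hat a$,
\[
\|\hat f^*-f\|_2^2+\frac{\eps m_{\hat a}}n\le\|\hat f_a-f\|_2^2+\frac{\eps m}n+2(\hat F_2-F)(t).
\]
Apply Lemma~\ref{le:ups} to the second part, taking for $\mathcal T_k$ the normalized nonzero differences $\hat f_{a'}-\hat f_a$ with $m_{a'}\vee m=k$. There are at most $k^4$ of them. Call $\Upsilon_2$ the resulting variable. As $n_2\ge\eps n$,
\[
2(\hat F_2-F)(t)\le\eps\|t\|_2^2+\frac{4\delta(m+m_{\hat a})+2\Upsilon_2}{\eps n_2}
\le\eps\|t\|_2^2+\frac{\eps(m+m_{\hat a})}n+\frac{2\Upsilon_2}{\eps^2n}.
\]
Hence
\[
(1-2\eps)\|\hat f^*-f\|_2^2\le(1+2\eps)\|\hat f_a-f\|_2^2+\frac{2\eps m}n+\frac{2\Upsilon_2}{\eps^2n}.
\]
We take expectations and use \eqref{eq:fixed}, $n_1\ge(1-2\eps)n$ and $\eps\le1/4$. \qed

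\subsection{Proof of Theorem~\ref{th:ex}}\label{s:pe}

The set $\cF=\cF(\beta,Q)$ is convex and compact in $\mathbb L^2(\Sc)$, and $|\cdot|_\beta^2$ is convex and lower semicontinuous. The functional $d$ is continuous on $\cF$, because $\int f(\sigma^{-1}-x)_+\le x^{1-p}\int f/\sigma^p$ tends to $0$ uniformly on $\cF$ as $x\to\infty$. In particular the maximum in \eqref{eq:P} is attained. It suffices to bound the risk of $\hat f^*$ from above and $\mathcal R_n$ from below.

\medskip
\emph{Upper bound.} Fix $u>0$ and take the filter with $m=\lceil un^{1/(2\beta+1)}\rceil$, $J=\lceil\log n\rceil$ and $b=\lceil m\beta\rceil/m$. Then $1-a_j\le(|j|/m)^\beta$, and $\sum_ja_j^2\sim c_\beta m$ with $c_\beta=4\beta^2/((\beta+1)(2\beta+1))$. Theorem~\ref{th:or} gives, uniformly on $\cF$,
\[
n^{\frac{2\beta}{2\beta+1}}\E\|\hat f^*-f\|_2^2\le(Q-|f_J|_\beta^2)u^{-2\beta}+c_\beta u\,d(f)+o(1).
\]
Extract a convergent subsequence of maximizers of the right-hand side and apply Fatou's lemma. We find that the upper limit of the normalized maximal risk is at most $\max_{f\in\cF}\Psi(u,f)$, where
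\[
\Psi(u,f)=(Q-|f|_\beta^2)u^{-2\beta}+c_\beta u\,d(f).
\]
This function is concave and upper semicontinuous in $f$ on the compact convex set $\cF$, and convex and continuous in $u$. The minimax theorem of Sion (1958) gives $\inf_u\max_f\Psi=\max_f\inf_u\Psi$. Minimizing in $u$ shows that the latter equals $\mathcal P(\beta,Q,\sigma)$.

\medskip
\emph{Lower bound.} Taking Fej\'er means and mixing with the uniform density do not increase $|\cdot|_\beta$. By the continuity of $d$, it is enough to obtain as a lower bound the expression in \eqref{eq:P} at a density $f_0$ which is a positive trigonometric polynomial with $q=Q-|f_0|_\beta^2>0$.

Fix $\delta\in\,]0,1/4[$. There is a trigonometric polynomial $h$, say of degree $r$, such that
\[
\bar d:=\frac1{2\pi}\int h^2\ge(1-\delta)d(f_0),\qquad \frac1{2\pi}\int\frac{h^4\sigma}{f_0}\le(1+\delta)\bar d .
\]
Indeed, one can take a Fej\'er mean of high order of $(f_0/(\sigma\vee x))^{1/2}$, with $x>0$ small. Define $m$, $\mathcal J$ and $t_j>0$ by
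\begin{gather*}
m^{2\beta+1}=(1-\delta)\frac{(\beta+1)(2\beta+1)}{2\beta}\,\frac{qn}{\bar d},\qquad
\mathcal J=\{j:\delta m\le|j|\le(1-\delta)m\},\\
t_j^2=\frac1n\Big(\Big(\frac m{|j|}\Big)^\beta-1\Big),\qquad j\in\mathcal J .
\end{gather*}
For $\theta\in\mathbb R^{\mathcal J}$ let $g_\theta=h\sum_{j\in\mathcal J}\theta_j\varphi_j$ and
\[
\mathcal N(\theta)=\max\big(|g_\theta|_\beta/\sqrt q,\ \|g_\theta/f_0\|_\infty/\delta\big).
\]
For $n$ large, $g_\theta$ and $f_0$ have disjoint spectra. So $f_\theta=f_0+g_\theta$ belongs to $\cF$ whenever $\mathcal N(\theta)\le1$.

\emph{The prior.} Let $P_0$ be the law of $(t_j\zeta_j)_{j\in\mathcal J}$, where the $\zeta_j$ are independent and identically distributed, centred, of variance $1$ and of Fisher information at most $1+\delta$. We choose their density with a compactly supported Lipschitz square root. Since $\|h\varphi_j\|_2^2=\bar d$ for $|j|>r$,
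\[
\int|g_\theta|_\beta^2\dd P_0\le\bar d\sum_{j\in\mathcal J}(|j|+r)^{2\beta}t_j^2\le(1-\delta+o(1))\,q .
\]
As a quadratic form in $\zeta$, $|g_\theta|_\beta^2$ has coefficients $O(1/m)$, with a bounded number of nonzero ones in each row. By the bounded differences inequality, it exceeds $(1-\delta/2)q$ with probability at most $e^{-c'm}$, for some $c'>0$. Hoeffding's inequality on a grid of $O(m)$ points shows that $\|g_\theta/f_0\|_\infty$ exceeds $\delta/2$ with probability $O(me^{-c'n/m})$.

Put $\psi=1\wedge4(1-\mathcal N)_+/\delta$. Then $P_0(\psi<1)$ decreases faster than any power of $n$. We use the prior $P$ proportional to $\psi^2P_0$, which is supported by $\{\mathcal N\le1\}$.

\emph{The Bayes risk.} Let $\delta m+r\le|j|\le(1-\delta)m-r$. Write $h\varphi_j=\sum_{l\in\mathcal J}c_l\varphi_l$, so that $\sum_lc_l^2=\bar d$, and let $\partial=\sum_lc_l\,\partial/\partial\theta_l$. Then $\partial f_\theta=h^2\varphi_j$ and $\partial\langle f_\theta,\varphi_j\rangle=\bar d$. The van Trees inequality (Gill \& Levit (1995)) states that every estimator of $\langle f_\theta,\varphi_j\rangle$ has Bayes quadratic risk at least
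\[
\frac{\bar d^{\,2}}{n\sup_{\mathcal N(\theta)\le1}I_j(\theta)+I_j(P)},
\]
where $I_j(\theta)$ and $I_j(P)$ are the Fisher informations in the direction $\partial$ of one observation and of the prior. When the window is always recorded and $G$ is known,
\[
I_j(\theta)=\int\frac{h^4\varphi_j^2\sigma}{f_\theta}+\int\frac{(\int_Ah^2\varphi_j)^2}{\int_Af_\theta}\dd G(A)\le\frac{1+\delta}{1-\delta}\,\bar d+o(1),
\]
uniformly in $j$ and $\theta$. For the first term we used $f_\theta\ge(1-\delta)f_0$ and the Riemann--Lebesgue lemma. The second term is $O(1/m)$, because $\int_Ah^2\varphi_j$ is both $O(|A|)$ and, by integration by parts, $O(1/m)$.

Next, $I_j(P_0)\le(1+\delta)\sum_lc_l^2t_l^{-2}=(1+\delta+o(1))\,\bar d\,t_j^{-2}$. The same bound holds for $I_j(P)$, since $\partial\psi=O(m^\beta)$ and $\partial\psi$ vanishes almost everywhere on $\{\psi=1\}$. The Bayes risk for the $j$-th coefficient is therefore at least
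\[
\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\frac{\bar d}{n+t_j^{-2}}=\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\frac{\bar d}n\Big(1-\Big(\frac{|j|}m\Big)^\beta\Big).
\]
Summing over $j$ gives
\[
\mathcal R_n(\beta,Q,G)\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\frac{2\bar dm}n\int_\delta^{1-\delta}(1-x^\beta)\dd x .
\]
Substitute the value of $m$, use $\bar d\ge(1-\delta)d(f_0)$, and let $n\to\infty$ and then $\delta\to0$. We obtain
\[
\liminf_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\mathcal R_n(\beta,Q,G)\ge\big((2\beta+1)q\big)^{\frac1{2\beta+1}}\Big(\frac{2\beta\,d(f_0)}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}},
\]
as required. \qed

\section*{Bibliography}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Audibert, J.-Y., \& Catoni, O. (2011). Robust linear least squares regression. \emph{Ann. Statist.}, 39.

Blum, A., \& Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35.

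Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes Monograph Series, 56.

Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.

Conanec, N., Lacour, C., \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.

Efromovich, S. (2001). Density estimation under random censorship and order restrictions: from asymptotic to small samples. \emph{J. Amer. Statist. Assoc.}, 96.

Efromovich, S. (2004). Density estimation for biased data. \emph{Ann. Statist.}, 32.

Gill, R. D., \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.

Gu, M. G., \& Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. \emph{Ann. Statist.}, 21.

Jammalamadaka, S. R., \& Iyer, S. K. (2004). Approximate self consistency for middle-censored data. \emph{J. Statist. Plann. Inference}, 124.

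Jammalamadaka, S. R., \& Mangalam, V. (2003). Nonparametric estimation for middle-censored data. \emph{J. Nonparametr. Stat.}, 15.

Jammalamadaka, S. R., \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Stat. Methodol.}, 6.

Mardia, K. V., \& Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission}, 16.

Shen, P.-S. (2010). An inverse-probability-weighted approach to the estimation of distribution function with middle-censored data. \emph{J. Statist. Plann. Inference}, 140.

Shen, P.-S. (2011). The nonparametric maximum likelihood estimator for middle-censored data. \emph{J. Statist. Plann. Inference}, 141.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}, 8.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.

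\endgroup
\end{document}
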